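# Hedonic Games and Treewidth: Optimal Exponents under the Primal Pathwidth SETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hanaka and Lampis showed that the existence of a Nash stable partition in an additively separable hedonic game of treewidth $t$ and maximum degree $\Delta$ can be decided with parameter dependence $(\Delta t)^{O(\Delta t)}$, and gave lower bounds of the same form under the ETH. We determine the constant in the exponent, assuming the Primal Pathwidth SETH (pw-SETH).

For every $\varepsilon>0$, all $\Delta\ge3$, and all $t$ above a threshold that depends only on $\varepsilon$, we solve the problem on a given tree decomposition with dependence $(\Delta t)^{(1+\varepsilon)(\lfloor\Delta/2\rfloor+1)t}$. If coalitions must be connected, we obtain $t^{(1+\varepsilon)\lceil\Delta/2\rceil t}$. Both algorithms are deterministic and allow arbitrary integer weights. Under the pw-SETH, $1+\varepsilon$ cannot be replaced by $1-\varepsilon$ in either bound, even for pathwidth. This holds for every fixed $\Delta\ge3$, for every sufficiently large fixed width, and when $\Delta$ is a fixed power of the width. The result for connected coalitions answers a question of Hanaka and Lampis.

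## 1 Introduction

Hedonic games describe how agents split into coalitions when each agent cares only about the members of her own coalition. In an *Additively Separable Hedonic Game* (ASHG), the agents are the vertices of a weighted digraph, and an agent values a coalition by the total weight of her arcs into it. A partition is *Nash stable* if nobody gains by moving to another coalition or by leaving to be alone. NASH STABILITY asks whether such a partition exists. CONNECTED NASH STABILITY also requires each coalition to be connected in the underlying graph.

NASH STABILITY is NP-complete [17], and Peters [15] began its study on graphs of small treewidth $t$ and maximum degree $\Delta$. Hanaka and Lampis [7] gave an algorithm with parameter dependence $(\Delta t)^{O(\Delta t)}$. Writing $p$ for pathwidth, they showed that the Exponential Time Hypothesis (ETH) excludes dependence $(p\Delta)^{o(p\Delta)}$, as well as $\Delta^{o(\Delta)}$ for constant $p$ and $p^{o(p)}$ for constant $\Delta$.

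Three issues remain. First, these bounds leave the constant in the exponent open. Second, Hanaka and Lampis asked whether $(\Delta t)^{\Theta(\Delta t)}$ is also the right answer for connected coalitions. Third, two recent preprints [2, 14] announce that the ETH is false, so the lower bounds need another foundation. We address all three, using the pw-SETH of Lampis [8], which is not known to be affected by these developments [10].

| Problem | Algorithm for fixed $\Delta\ge3$ (Theorem 3) | Algorithm for all $\Delta\ge3$ and $t\ge K(\varepsilon)$ (Theorem 5) | Excluded under the pw-SETH (Theorem 10) |
|---|---|---|---|
| (G) | $2^{O(t)}t^{(\lfloor\Delta/2\rfloor+1)t}$ | $(\Delta t)^{(1+\varepsilon)(\lfloor\Delta/2\rfloor+1)t}$ | $(\Delta p)^{(1-\varepsilon)(\lfloor\Delta/2\rfloor+1)p}$ |
| (C) | $2^{O(t)}t^{\lceil\Delta/2\rceil t}$ | $t^{(1+\varepsilon)\lceil\Delta/2\rceil t}$ | $p^{(1-\varepsilon)\lceil\Delta/2\rceil p}$ |

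*Table 1. Parameter dependence when a decomposition is given. (G) is the general problem and (C) is the connected one.*

**Summary of Results.** Our main result is the matching of upper and lower bounds in Table 1. For example, under the pw-SETH both problems have complexity $t^{(2\pm o(1))t}$ at maximum degree three. At degree four the general problem rises to $t^{(3\pm o(1))t}$, while the connected problem stays at $t^{(2\pm o(1))t}$. For large degree the two differ in the base. The connected problem has complexity $t^{\Theta(\Delta t)}$, and on graphs of constant treewidth it is unconditionally single-exponential in $\Delta$.

The algorithms compute a sum that is nonzero exactly on yes-instances. For small degree, Möbius inversion reduces the stability of an agent to conditions saying that certain sets of neighbors are together. Only sets of size at least two need a coalition name, which gives $\lfloor\Delta/2\rfloor$ names. The agent's own coalition needs one more. For large degree the inversion is too expensive, and we use rectangular matrix multiplication instead.

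The lower bounds all come from one reduction (Theorem 9). Its main gadget passes exactly this many coalition names through a single vertex: some are enforced by the vertex's preferences, and one is the coalition of the vertex itself. With connected coalitions the last name costs an edge, which explains the difference at even degrees. The reduction uses weights of absolute value at most $2^{\Delta/2}$. It also recovers the three lower bounds of [7] quoted above under the weaker pw-ETH (Corollary 11).

**Related work.** Besides [7], the closest work is that of Lampis and Lu [9] on pure Nash equilibria in graphical games with $\alpha$ strategies. They obtain dependence $\alpha^{(\lfloor2\Delta/3\rfloor+1)t}$ for treewidth and $\alpha^{(\lfloor\Delta/2\rfloor+1)p}$ for pathwidth. Combined with the coloring formulation of [7], this already gives the bound of Theorem 5 for (G) on *path* decompositions, and coefficient $\lfloor2\Delta/3\rfloor+1$ on tree decompositions. Their pw-SETH lower bound for pathwidth concerns arbitrary payoff tables, fixed $\alpha$ and odd out-degree, and does not apply to ASHGs.

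With width as the only parameter, the connected problem with unary weights is XNLP-complete for pathwidth and XALP-complete for treewidth [5]. Core stability on bounded treewidth is studied in [6]. We credit the techniques we borrow where they are used.

## 2 Preliminaries

An ASHG is a loopless digraph $G$ on $n$ vertices with integer arc weights $w$ of absolute value at most $W$. Missing arcs count as weight $0$. As in [7], an arc may itself have weight $0$. Neighborhoods, degrees, connectivity and widths refer to the underlying simple graph.

Put $w(v,S)=\sum_{u\in S}w(v,u)$. In a partition $\pi$, a vertex $v\in C\in\pi$ is *stable* if $w(v,C)\ge0$ and $w(v,C)\ge w(v,C')$ for all $C'\in\pi$. This depends only on the restriction of $\pi$ to $N[v]$. The partition is Nash stable if all vertices are stable. We write $u\sim v$ if $u$ and $v$ share a coalition.

Logarithms are binary, $[k]=\{1,\dots,k\}$, and $[P]$ is the indicator of a statement $P$. We always assume $\Delta\ge3$ and $t\ge2$. To treat both problems together, define

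$$
\begin{aligned}
\text{(G)}:\quad &h=\lfloor\Delta/2\rfloor+1, & F(\Delta,t)&=(\Delta t)^{ht},\\
\text{(C)}:\quad &h=\lceil\Delta/2\rceil, & F(\Delta,t)&=t^{ht}.
\end{aligned}
$$

Decompositions are part of the input, and $\Delta,t,p$ are upper bounds on the degree and the width. We make a tree decomposition $(T,(B_x))$ nice [4]: it has polynomially many nodes, the root bag is empty, nodes have at most two children, and adjacent bags differ in at most one vertex. Let $\mathrm{top}(v)$ be the highest node whose bag contains $v$. Distinct vertices have distinct top nodes.

We use a standard fact about subtrees. If each node of a tree lies in at most $k$ members of a family of subtrees, then the family can be $k$-colored so that intersecting members get different colors. It suffices to color greedily from the root down.

The **pw-SETH** [8] states that for no $\varepsilon>0$ can 3-SAT be solved in time $(2-\varepsilon)^{\mathrm{pw}}|\phi|^{O(1)}$, given a path decomposition of width $\mathrm{pw}$ of the primal graph of $\phi$. The **pw-ETH** excludes time $2^{o(\mathrm{pw})}|\phi|^{O(1)}$, with effective little-oh notation. It follows from $\mathrm{FPT}\ne\mathrm{W}[1]$ [10].

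The *rank* of a trilinear form is the least number of products of three linear forms, one in each group of variables, that sum to it. Let $\omega(x,y,z)$ be the infimum of all $\tau$ such that multiplying a $q^x\times q^y$ matrix by a $q^y\times q^z$ matrix has rank $O(q^\tau)$ over $\mathbb Q$. This function is symmetric. The following extension of the bound $\omega\le9/4$ [13] is needed only for Lemma 4 and Theorem 5.

**Theorem 1** (Uznański [18]; over every field, Amanov, van den Berg and Zuiddam [1, Theorem 1.2]). *If $x\ge y\ge z>0$ and $z(x+y)>xy$, then*
$$\omega(x,y,z)\le\frac{(xy+yz+zx)^2}{4xyz}.$$

## 3 Faster FPT Algorithms

We first express both problems as a sum over vertex labelings. We then evaluate this sum in two ways, one for small degree and one for large degree.

### 3.1 A Counting Formulation

Let $k=(t+1)(\Delta+1)$ in case (G) and $k=t+1$ in case (C). A *label* of $v$ contains a color $c(v)$ and a set $S_v\subseteq N(v)$, intended to be the neighbors in the coalition of $v$.

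- In case (G), $c(v)\in[k]$.
- In case (C), $c(v)\in[k]$ if $S_v\ne\emptyset$, and $c(v)=0$ otherwise. The label also contains two pointers $\rho(v),\rho'(v)\in S_v\cup\{\bot\}$.

Fix a labeling $\lambda$. In case (G), every color of $[k]$ is *live* at every node of $T$. In case (C), a color $j\in[k]$ is live at $x$ if some vertex of $B_x$ has color $j$. A *region* of $j$ is a connected component of the nodes at which $j$ is live. Regions allow us to reuse a color for different coalitions.

For each edge $uv$, fix a node $x_{uv}$ whose bag contains $u$ and $v$. Define a partition $\pi_v$ of $N(v)\setminus S_v$ as follows. Distinct vertices $u,u'$ share a block if they have the same nonzero color and $x_{uv},x_{u'v}$ lie in the same region of that color. Call $v$ *content* if $w(v,S_v)\ge0$ and $w(v,J)\le w(v,S_v)$ for every block $J$ of $\pi_v$.

A function of the labeling is *local* if it is a product of factors, one for each node $x$, each depending only on the labels in $B_x$.

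**Lemma 2.** *For each problem there is a local function $\Phi=\prod_x\Phi_x$, with polynomial-time computable factors in $\{-1,0,1\}$, such that*
$$Z=\sum_\lambda\Phi(\lambda)\prod_v[v\text{ is content}]$$
*is nonzero if and only if the game is a yes-instance.*

*Proof.* In both cases, for every ordered pair $(u,v)$ of adjacent vertices we include in $\Phi$ the indicator of
$$u\in S_v\iff c(u)=c(v)\ne0. \tag{1}$$
A labeling that satisfies (1) defines a partition $\pi(c)$. Vertices of color $0$ are singletons, and each region of a color $j$ gives one coalition, consisting of the vertices of color $j$ in its bags. Then $S_v$ is the set of neighbors in the coalition of $v$, and $\pi_v$ is the restriction of $\pi(c)$ to the other neighbors. Hence all vertices are content exactly when $\pi(c)$ is Nash stable.

*Case (G).* We add no further factors, so $Z$ counts the $k$-colorings whose color classes form a Nash stable partition. Every yes-instance has one, by the following argument from [7]. Split each coalition of a stable partition into its components in the square $G^2$. This changes no restriction to a closed neighborhood. The bags $N[B_x]$ form a tree decomposition of $G^2$ and have size at most $k$, and each coalition occupies a subtree of it. Color these subtrees with $k$ colors. Two vertices of a closed neighborhood then have equal colors exactly when they share a coalition.

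*Case (C).* We first show that every partition $\pi$ into connected sets equals $\pi(c)$ for some labeling satisfying (1). Give singletons color $0$. Every other coalition occupies a subtree of $T$, and we color these subtrees with $t+1$ colors. Subtrees of the same color are disjoint. They are also non-adjacent, because adjacent bags are nested. So they are exactly the regions. By connectivity, $S_v$ is nonempty whenever $c(v)\ne0$.

It remains to cancel the colorings for which $\pi(c)$ has a disconnected coalition. We adapt the determinant method of [3], using the cycle-cancelling proof of the matrix-tree theorem (see [19]).

Call $v$ a *leader* if $c(v)=0$ or no other vertex of $B_{\mathrm{top}(v)}$ has color $c(v)$. Each coalition has exactly one leader. Indeed, the highest bag of its region contains exactly one vertex of its color, and this vertex is a leader. For any other member $v$, the parent of $\mathrm{top}(v)$ lies in the region and has bag $B_{\mathrm{top}(v)}\setminus\{v\}$, so $v$ is not a leader.

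We add the local requirement that $\rho(v)=\bot$ exactly for leaders. The pointers $\rho$ can then be chosen without a directed cycle if and only if all coalitions are connected.

Let $H=\{v:\rho'(v)\ne\bot\}$. We also require that if $\rho'(v)$ is a vertex $u$, then $u\in H$ and $\rho(u)=v$. This makes $\rho'$ an injection from $H$ to itself, with inverse $\rho|_H$. Thus, for fixed $\rho$, the valid choices of $\rho'$ correspond to the subsets of the cycles of $\rho$.

Finally, we multiply by $(-1)^{|H|}\operatorname{sgn}(\rho|_H)$, which is $-1$ raised to the number of chosen cycles. The sum over $\rho'$ is then $1$ if $\rho$ is acyclic and $0$ otherwise. So $Z$ counts pairs of a stable coloring and an acyclic $\rho$, as required.

We must check that the sign is local. Order the vertices by a preorder traversal of their top nodes. Replace each $v\in H$ by consecutive points $v^-<v^+$, and join $v^-$ to $\rho(v)^+$ by a chord. Listing the pairs $(v^-,\rho(v)^+)$ in the order of $v$ gives a permutation of the points with sign $\operatorname{sgn}(\rho|_H)$. Two pairs contribute an odd number of inversions exactly when their chords cross. Hence
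$$\operatorname{sgn}(\rho|_H)=(-1)^{|\{v\in H:\rho(v)<v\}|+\#\text{crossings}}.$$

Consider crossing chords that come from edges $aa'$ and $bb'$, with $a\le b\le a'\le b'$. Since $bb'$ is an edge, $\mathrm{top}(b)$ is an ancestor of $\mathrm{top}(b')$. By the preorder it is also an ancestor of $\mathrm{top}(a')$, where equality is allowed. Thus $\mathrm{top}(b)$ lies on the path from $\mathrm{top}(a)$ down to $\mathrm{top}(a')$, all of whose bags contain $a$. The labels of $a$ and $b$ determine both chords, so the factor $-1$ of this crossing can be placed at $\mathrm{top}(b)$. ∎

### 3.2 Small Degree

**Theorem 3.** *Given a tree decomposition of width $t$, both problems can be solved in time $\Delta^{O(\Delta t)}\,t^{ht}\,(n+\log W)^{O(1)}$.*

*Proof.* Fix $v$ and $S_v$. For a partition $\tau$ of $N(v)\setminus S_v$, let $f(\tau)$ indicate whether $v$ would be content if $\pi_v=\tau$. Write $\sigma\le\tau$ if $\sigma$ refines $\tau$. By Möbius inversion there are integers $\mu(\sigma)$ with
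$$f(\tau)=\sum_{\sigma\le\tau}\mu(\sigma)\qquad\text{for all }\tau.$$
We compute them from the finest partition upwards, in time $\Delta^{O(\Delta)}(n+\log W)^{O(1)}$.

For a block $J$ of $\sigma$ with $|J|\ge2$, let $T_J$ be the smallest subtree containing the nodes $x_{uv}$ with $u\in J$. All its bags contain $v$. By the definition of $\pi_v$,
$$[\sigma\le\pi_v]=\sum_\gamma\ \prod_{J\in\sigma,\ |J|\ge2}\left(\prod_{u\in J}[c(u)=\gamma(J)]\prod_{x\in T_J}[\gamma(J)\text{ is live at }x]\right),$$
where $\gamma$ assigns a color of $[k]$ to each block of size at least two.

Add $(\sigma,\gamma)$ to the label of $v$ and substitute both identities into $Z$. Every factor now depends on the labels of a single bag. So $Z$ is the sum of a local function over extended labelings. If each vertex has at most $D$ extended labels, the usual sum-product dynamic program computes $Z$ with $D^{t+1}n^{O(1)}$ arithmetic operations. The integers involved have $\Delta^{O(\Delta)}n^{O(1)}$ bits.

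Apart from its colors, an extended label has $\Delta^{O(\Delta)}$ possibilities. In case (G) it contains at most $1+\lfloor\Delta/2\rfloor=h$ colors from $[k]$. In case (C) it contains at most $\lfloor\Delta/2\rfloor\le h$ such colors if $S_v=\emptyset$, and at most $1+\lfloor(\Delta-1)/2\rfloor=h$ otherwise. Hence $D\le\Delta^{O(\Delta)}k^h$, and $D^{t+1}\le\Delta^{O(\Delta t)}t^{ht}$. ∎

### 3.3 Arbitrary Degree

When $\Delta$ is large we cannot afford to store $\sigma$. Instead we store the colors of the neighbors on the smaller side of each cut, as Lampis and Lu [9] do for path decompositions. The difficulty is to combine two tables at a join node. The next lemma does this with a rectangular version of Strassen's embedding of tensor powers into matrix multiplication [16].

We identify an array $A$ of format $n_1\times n_2\times n_3$ with the form $\sum A(i,j,l)x_iy_jz_l$. Its bilinear map sends $(x,y)$ to the vector of coefficients of the variables $z_l$.

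**Lemma 4.** *For every $\delta>0$ there is a constant $C$ such that the following holds for all $M\ge C$. Let $A_1,\dots,A_r$ be $0/1$ arrays, each of a format satisfying $n_1,n_2,n_3\le\sqrt M$ and $n_1n_2n_3\le M$. Then the bilinear map of the Kronecker product $A_1\otimes\dots\otimes A_r$ can be evaluated on integer vectors in time $M^{(1/2+\delta)r+C}$, up to a factor polynomial in $r$ and the bit length of the entries.*

*Proof.* Fix an integer $m\ge8/\delta$ and put $q=\lceil M^{1/m}\rceil$. Constants below may depend on $m$.

For each array choose $\alpha_1,\alpha_2,\alpha_3\in[0,1/2]$ with sum $1$ and $n_i\le M^{\alpha_i}$. Let $a,b,c$ be the three numbers $\lceil m\alpha_i\rceil+1$, and pad the array with zeros to format $q^a\times q^b\times q^c$. Then $s=a+b+c\le m+6$. The strict triangle inequalities hold, since for example
$$a<m\alpha_1+2\le m(\alpha_2+\alpha_3)+2\le b+c.$$
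There are $O(1)$ types $(a,b,c)$. Split the arrays of each type into batches of size $s$, leaving $O(1)$ arrays over in total.

Any array is obtained from the form $\sum_{j,l}X_{jl}y_jz_l$ by the linear substitution $X_{jl}=\sum_iA(i,j,l)x_i$. In a batch, use this representation for $a$ of the arrays. Use the analogous substitution in the second group of variables for $b$ arrays, and in the third group for $c$ arrays.

In the Kronecker product of the resulting forms, every index is shared by exactly two groups of variables. The indices shared by the first two groups take $(q^b)^a(q^a)^b=q^{2ab}$ values, and similarly for the other pairs. So this product is the matrix multiplication form with dimensions $q^{2ab},q^{2bc},q^{2ca}$. For these exponents the hypothesis of Theorem 1 is exactly the strict triangle inequality, and we get
$$\omega(2ab,2bc,2ca)\le\frac{(4abcs)^2}{32(abc)^2}=\frac{s^2}{2}.$$

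Kronecker powers of one fixed rational decomposition therefore give a decomposition with $O(q^{s^2/2+1})$ products, constructible in time $M^{O(1)}$. The substitutions turn it into a decomposition of the batch. For large $M$, its length is at most $q^{(m/2+4)s}$. The three dimensions of the batch obey the same bound, since $a,b,c<s/2$. For the leftover arrays we use the trivial decompositions, of length $M^{O(1)}$.

The Kronecker product of all these decompositions evaluates the bilinear map by three linear maps and one coordinatewise product. Each linear map is itself a Kronecker product, and we apply it one factor at a time, as in Yates's algorithm. Every intermediate vector has at most $q^{(m/2+4)r}M^{O(1)}$ entries, and each entry costs $M^{O(1)}$ operations. After clearing denominators, bit lengths grow by $O(r\log M)$ in total. Finally, $q^{m/2+4}\le M^{1/2+\delta}$ for large $M$. ∎

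**Theorem 5.** *For every $\varepsilon>0$ there is a $K$ such that, for all $\Delta\ge3$ and $t\ge K$, both problems can be solved in time $F(\Delta,t)^{1+\varepsilon}(n+\log W)^{O(1)}$, given a tree decomposition of width $t$.*

*Proof.* We describe a second algorithm for $Z$. For each $v$ choose a node $z_v$ whose bag contains $v$, such that each component of $T-z_v$ contains $x_{uv}$ for at most $\Delta/2$ neighbors $u$. A weighted centroid has this property.

For every $u\in N(v)$, a *token* $(v,u)$ travels along $T$ from $x_{uv}$ to $z_v$, carrying a value in $\{0,\dots,k\}$. It visits only bags that contain $v$. To *test* a set $J$ means to check that $w(v,J)\le w(v,S_v)$. At a node $x$, the tokens of $v$ obey three rules, in this order.

1. If $x=x_{uv}$, token $(v,u)$ is created. Its value is $0$ if $u\in S_v$, and $c(u)$ otherwise. If $u\notin S_v$ and $c(u)=0$, test $\{u\}$.
2. For each tree edge at $x$ and each $j\in[k]$ that is not live at $x$, test the set of neighbors whose tokens arrive over that edge with value $j$. Reset these values to $0$.
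3. If $x=z_v$, test the empty set, and for each $j\in[k]$ test the set of neighbors whose tokens now have value $j$.

The nonempty tested sets are exactly the blocks of $\pi_v$. To see this, take a block of nonzero color $j$, with region $R$. If $z_v\in R$, its tokens stay in $R$, and they are the only tokens with value $j$ in rule 3. Otherwise they all leave $R$ over the same edge, and they are the only tokens of $v$ with value $j$ on that edge. Rule 2 then tests and resets them. Blocks of color $0$ are handled by rule 1. Thus all tests succeed if and only if $v$ is content.

Fix the labels of $B_x$. For $v\in B_x$, define a $0/1$ array $A_{x,v}$. Its three indices are the values of the tokens of $v$ on the two child edges and the parent edge of $x$, where a missing edge carries no tokens. An entry is $1$ if the outgoing values follow the rules and all tests at $x$ succeed. A labeling determines all token values, so
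$$Z=\sum_\lambda\ \sum_{\text{token values on edges}}\ \prod_x\Big(\Phi_x\prod_{v\in B_x}A_{x,v}\Big).$$

Each tree edge carries at most $\Delta/2$ tokens of $v$. The three edges at $x$ carry at most $\Delta$ in total, counted with multiplicity. At $z_v$ this holds because each token uses at most one of these edges. At any other node all tokens leave over the same edge, so there are at most $\Delta/2$ of them, and each uses at most two edges. Hence $A_{x,v}$ satisfies the conditions of Lemma 4 with $M=(k+1)^\Delta$.

We evaluate the sum bottom-up. The table of $x$ is indexed by the labels of the vertices shared with the parent bag and by the token values on the parent edge. It stores the product of the factors in the subtree of $x$, summed over all other labels and values occurring there. To compute it, enumerate the labelings of $B_x$. For each one, apply the bilinear map of $\bigotimes_{v\in B_x}A_{x,v}$ to the corresponding parts of the child tables, multiply by $\Phi_x$, and add the result to the table. A missing child contributes the scalar $1$. The root table contains $Z$.

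Choose $\delta>0$ with $(1+\delta)(1+6\delta)\le1+\varepsilon$. Each vertex has at most $(k+1)2^\Delta(\Delta+1)^2$ labels. If $\Delta$ and $t$ both exceed a suitable constant $K_1$, this is at most $M^\delta$. The parameter dependence is then at most
$$M^{(1/2+2\delta)(t+1)+C}\le(k+1)^{(1+6\delta)\Delta t/2}\le F(\Delta,t)^{1+\varepsilon}.$$
The last step uses $h\ge\Delta/2$, together with $k+1\le(\Delta t)^{1+\delta}$ in case (G) and $k+1\le t^{1+\delta}$ in case (C).

For $\Delta\le K_1$ we use Theorem 3. Its factor $\Delta^{O(\Delta t)}$ is at most $t^{\varepsilon t}$ once $t$ exceeds a constant $K>K_1$. ∎

Applying the theorem with width bound $\max\{t,K\}$ shows that CONNECTED NASH STABILITY can be solved with dependence $t^{O(\Delta t)}$ for every $t\ge2$.

## 4 Tight pw-SETH-based Lower Bounds

The reduction has two steps. We first turn a formula into a program that only copies and compares values. We then simulate the program by a game in which the values are coalitions and a single bag vertex stores $h$ registers.

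### 4.1 From Formulas to Programs

A *program* is a sequence of $m$ instructions of the form
$$z\leftarrow\{a,b\}\setminus\{c\},$$
where $z,a,b,c$ are registers, not necessarily distinct. A *run* is a sequence $\nu_0,\dots,\nu_m$ of assignments of values to the registers. The values come from an arbitrary set, and $\nu_0$ is arbitrary. The $j$-th instruction requires
$$\nu_j(z)\in\{\nu_{j-1}(a),\nu_{j-1}(b)\}\setminus\{\nu_{j-1}(c)\}$$
and leaves the other registers unchanged.

Registers are arranged in *groups* of size $h$, with slots $0,\dots,h-1$. A run is *separated* if slot $0$ never holds the same value as another slot of its group.

**Lemma 6.** *Suppose we are given a 3-CNF formula $\phi$, a primal path decomposition with bags of size at most $s$, and integers $h\ge2$ and $\ell\ge1$. In time polynomial in $|\phi|,s,h,2^\ell$ we can construct a program with at most $\frac{s}{h\ell}+\frac{2^{\ell+1}}h+7$ groups such that:*

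1. *if the program has a run, then $\phi$ is satisfiable;*
2. *if $\phi$ is satisfiable, then the program has a separated run with at most $2^{\ell+1}+5$ values.*

*Proof.* We use a palette to encode several bits in one value, as in [7], and check clauses in the manner of list-coloring reductions such as that of [11]. Let $Q_0,Q_1$ be disjoint copies of $\{0,1\}^\ell$, and let $\Gamma=Q_0\cup Q_1\cup\{\star_1,\star_2,\star_3,\bot\}$. The registers are as follows.

1. **Data registers** fill $\lceil s/(h\ell)\rceil$ groups. A data register $D$ has domain $Q(D)=Q_0$ if it is in slot $0$, and $Q(D)=Q_1$ otherwise.
2. **Palette registers** $P_\gamma$, for $\gamma\in\Gamma$, are packed in order into $\lceil|\Gamma|/h\rceil$ groups. They are never overwritten.
3. **Scratch registers** $X,Y,U$ each occupy slot $0$ of a separate group.

All remaining slots hold dummy registers, which are never used. The number of groups is as claimed.

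The program starts with $Y\leftarrow\{P_\alpha,P_\alpha\}\setminus\{P_\beta\}$ for all distinct $\alpha,\beta\in\Gamma$. This can be executed exactly when the palette values are distinct. We may therefore call the value of $P_\gamma$ simply $\gamma$.

Write $z\leftarrow\{a,b\}$ for the instruction with $c=P_\bot$. We use two macros.

- $\mathrm{Choose}(z,L)$, for nonempty $L\subseteq\Gamma\setminus\{\bot\}$, copies one $P_\gamma$ with $\gamma\in L$ to $z$, and then executes $z\leftarrow\{z,P_\gamma\}$ for each $\gamma\in L$. The possible final values of $z$ are exactly the elements of $L$.
- $\mathrm{Forbid}(R_1=\alpha_1,R_2=\alpha_2,R_3=\alpha_3)$ executes $\mathrm{Choose}(X,\{\star_1,\star_2,\star_3\})$ and then, for $i=1,2,3$,
$$Y\leftarrow\{P_{\alpha_i},P_{\star_i}\}\setminus\{X\},\qquad Y\leftarrow\{Y,Y\}\setminus\{R_i\}.$$

We use the second macro only when each $R_i$ is a data register or $U$, and both $\alpha_i$ and the value of $R_i$ lie in $Q_0\cup Q_1$. If $X=\star_i$, round $i$ forces $Y=\alpha_i$ and succeeds exactly when $R_i\ne\alpha_i$. The other rounds can succeed by choosing their stars. So the macro can be completed exactly when one of its equalities fails. By repeating an equality we can also use it with fewer than three.

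Give each variable of $\phi$ a bit position in a data register, so that variables sharing a bag get different positions. There are at least $s$ positions, so this is possible by greedy coloring of intervals. Execute $\mathrm{Choose}(D,Q(D))$ for every data register, and then process the bags from left to right.

When a variable with position $(D,i)$ first appears, execute $\mathrm{Choose}(U,Q(D))$. Then execute $\mathrm{Forbid}(D=\alpha,U=\beta)$ for all $\alpha,\beta\in Q(D)$ that differ outside bit $i$, followed by $D\leftarrow\{U,U\}$. This sets bit $i$ freely and preserves all other bits.

Once the new variables of a bag are set, consider each clause contained in the bag. Let $D_1,D_2,D_3$ be the registers of its variables. Execute $\mathrm{Forbid}(D_1=\alpha_1,D_2=\alpha_2,D_3=\alpha_3)$ for all triples in which each $\alpha_i\in Q(D_i)$ makes the $i$-th literal false.

The bit of a variable does not change while the variable is in the current bag. Hence every run defines an assignment, and this assignment satisfies every clause.

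Conversely, a satisfying assignment gives a run. Start with $P_\gamma=\gamma$, data registers in their domains, scratch registers equal to $\star_1$, and all dummies equal to one extra value. Then set each bit according to the assignment. This run uses $|\Gamma|+1$ values. It is separated because $Q_0\cap Q_1=\emptyset$, palette values are distinct, and only dummies hold the extra value. ∎

### 4.2 Storing Coalitions in One Vertex

We describe vertices by their out-arcs. A *guard against* a set has arcs of weight $-1$ to its members and no other out-arcs. It is stable exactly when it shares a coalition with none of them.

A *relay* $v$ has pairs $(x_1,y_1),\dots,(x_d,y_d)$, where $d\ge0$, and possibly an *anchor* $x_0$. All these vertices are distinct. Its out-arcs are
$$w(v,x_i)=-2^i,\qquad w(v,y_i)=2^i\quad(i\in[d]),\qquad w(v,x_0)=1.$$
An anchored relay without pairs is a *follower* of its anchor. Followers and unanchored relays are essentially the path vertices and consistency vertices of [7]. A consistency vertex there remains a singleton. Here the coalition of a relay will also carry information.

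**Lemma 7.** *If a relay $v$ shares a coalition with no $y_i$, then it is stable if and only if $x_i\sim y_i$ for all $i\in[d]$ and, when it is anchored, $v\sim x_0$.*

*Proof.* For a coalition $C$, let $e(C)=\sum_{i=1}^d2^i([y_i\in C]-[x_i\in C])$. These numbers are even and sum to zero. The utility of $v$ is at most $1$. If $v$ is stable, then $e(C)\le w(v,C)\le1$ for all $C$, and therefore $e(C)=0$ for all $C$. A nonempty signed sum of distinct powers of two is nonzero, so $x_i\sim y_i$ for all $i$.

When all pairs are together, $w(v,C)=[x_0\in C]$ if $v$ is anchored, and $w(v,C)=0$ otherwise. Both directions follow. ∎

A *cell* is attached to existing *inputs* $a_0,\dots,a_{h-1}$. It has a new *center* $v$ and new *outputs* $b_0,\dots,b_{h-1}$. Its type depends on the problem and the parity of $\Delta$.

1. **Odd $\Delta$, both problems.** The center is a relay anchored at $a_0$, with pairs $(a_i,b_i)$ for $1\le i<h$. Output $b_1$ is an unanchored relay with the single pair $(v,b_0)$. Output $b_0$ is a guard against $b_1$, and the other outputs are guards against $v$.
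2. **Even $\Delta$, problem (G).** The cell is as in type 1, except that $v$ has no anchor and its first pair is $(a',b_1)$. Here $a'$ is a new relay anchored at $a_1$, with the single pair $(a_0,v)$.
3. **Even $\Delta$, problem (C).** The center is an unanchored relay with all $h$ pairs $(a_i,b_i)$. Every output is a guard against $v$.

The center has degree $2h-1$, $2h-2$ and $2h$ respectively, which equals $\Delta$ in each case. All weights have absolute value at most $2^{\lfloor\Delta/2\rfloor}$.

In types 1 and 2, the edge $vb_1$ is used in both directions: $v$ checks the coalition of $b_1$, and $b_1$ passes on the coalition of $v$. Type 2 does the same on the input side, which saves the edge to the anchor.

**Lemma 8.** *If all new vertices of a cell are stable, then $a_i\sim b_i$ for all $i$. Conversely, suppose $a_i\sim b_i$ for all $i$, and $a_0\not\sim a_i$ for $i\ge1$. Then all new vertices are stable, provided that $v\sim a_0$ in types 1 and 2, $a'\sim a_1$ in type 2, and $v$ is a singleton in type 3.*

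*Proof.* Suppose the new vertices are stable. In type 3, the guards allow us to apply Lemma 7 to $v$ directly.

In types 1 and 2, the guard $b_0$ gives $b_0\not\sim b_1$. Lemma 7 applied to $b_1$ gives $v\sim b_0$, and hence $v\not\sim b_1$. Together with the other guards, this allows us to apply Lemma 7 to $v$. In type 1 we get $a_0\sim v\sim b_0$ and $a_i\sim b_i$ for $i\ge1$.

In type 2 we get $a'\sim b_1$ and $a_i\sim b_i$ for $i\ge2$. Since $a'\sim b_1\not\sim v$, Lemma 7 also applies to $a'$. It gives $a_0\sim v\sim b_0$ and $a_1\sim a'\sim b_1$.

For the converse, in the stated placement every guard is apart from its target, and every relay meets the conditions of Lemma 7. ∎

### 4.3 The Reduction

**Theorem 9.** *For every $\varepsilon\in(0,1)$ there is a $K$ such that the following holds for both problems. Suppose we are given $\Delta\ge3$, $p\ge K$, and a 3-CNF formula $\phi$ with a primal path decomposition whose bags have size at most*
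$$s\le(1-\varepsilon)\log F(\Delta,p).$$
*In time polynomial in $|\phi|,\Delta,p$ we can construct an ASHG of maximum degree at most $\Delta$ with $W\le2^{\lfloor\Delta/2\rfloor}$, together with a path decomposition of width at most $p$. It is a yes-instance if and only if $\phi$ is satisfiable.*

*Proof.* Let $\Lambda=\Delta p$ in case (G) and $\Lambda=p$ in case (C), so that $\log F=hp\log\Lambda$. Put $\ell=\lfloor\log(\varepsilon\Lambda/16)\rfloor$. Lemma 6 gives a program with $g$ groups and $m$ instructions. For its $j$-th instruction, $z\leftarrow\{a,b\}\setminus\{c\}$, we build the following layer.

1. **Sources.** Each register $r$ has a source $f^0_{r,j}$. For $j=1$ it is a new vertex without out-arcs. For $j>1$ it is the output for $r$ of a cell in layer $j-1$.
2. **Wires.** For each $r$ and $i=1,\dots,4$, add a follower $f^i_{r,j}$ of $f^{i-1}_{r,j}$.
3. **Instruction gadget.** Add vertices $e_j,y_j,y'_j$. Set $w(e_j,y_j)=1$ and $w(e_j,f^1_{a,j})=w(e_j,f^2_{b,j})=-1$. Vertex $y_j$ is a guard against $e_j$ and $f^3_{c,j}$, and $y'_j$ is a follower of $y_j$.
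4. **Cells.** If $j<m$, add a cell with center $v_{i,j}$ for each group $i$. The input for register $z$ is $y'_j$. The input for any other register $r$ is $f^4_{r,j}$.

Call the vertices $f^4_{r,j}$ and $y'_j$ *ports*. Ports have degree at most two, centers have degree $\Delta$, and all other vertices have degree at most three. This completes the construction for (G). For (C) we will add one more gadget below.

*Width.* Let $I_j=\{e_j,y_j,y'_j\}$. Let $V_{i,j}$ consist of the sources and wires of group $i$ in layer $j$, together with the vertex $a'$ of its cell in that layer, if there is one. All outside neighbors of $V_{i,j}$ lie in $I_j\cup\{v_{i,j-1},v_{i,j}\}$. Each component of $G[V_{i,j}]$ has at most 11 vertices, because only slots $0$ and $1$ can be linked.

Go through the pairs $(j,i)$ in lexicographic order. For each component $Y$ of $G[V_{i,j}]$, create the bag
$$Y\cup I_j\cup\{v_{1,j},\dots,v_{i,j}\}\cup\{v_{i,j-1},\dots,v_{g,j-1}\},$$
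omitting centers that do not exist. These bags form a path decomposition of width at most $g+14$.

*Forward direction.* If $\phi$ is satisfiable, take a separated run with values in $[q]$, where $q=2^{\ell+1}+5$. Create one coalition for each value. Put $f^0_{r,j},\dots,f^4_{r,j}$ in coalition $\nu_{j-1}(r)$, and put $y_j,y'_j$ in coalition $\nu_j(z)$. Make each $e_j$ a singleton, and place the centers and the vertices $a'$ as in Lemma 8.

All followers and initial sources are stable, and so are all cells, by Lemma 8. Vertex $y_j$ is stable because $\nu_j(z)\ne\nu_{j-1}(c)$. Vertex $e_j$ is stable because $y_j$ shares a coalition with $f^1_{a,j}$ or $f^2_{b,j}$, so no coalition has positive value for $e_j$.

*Converse direction.* In a Nash stable partition, each wire is in the coalition of its source, and $y'_j\sim y_j$. The guard $y_j$ is apart from $f^3_{c,j}$ and from $e_j$. Thus $e_j$ has utility at most $0$, and its stability forces $y_j\sim f^1_{a,j}$ or $y_j\sim f^2_{b,j}$. By Lemma 8 the cells pass their inputs to the next layer. So the coalitions form a run of the program, and $\phi$ is satisfiable.

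*Connectivity.* In case (C), list the ports as $u_1,u_2,\dots$ in the order of their first bags. We add the following gadget, all of whose arcs have weight $0$.

5. **Connector.** For each $\gamma\in[q]$, add a path $\alpha_{1,\gamma},\alpha_{2,\gamma},\dots$ with one vertex per port, called *rail* $\gamma$. For each port $u_i$, add a path $u_i,\beta_{i,1},\dots,\beta_{i,q}$, and join $\beta_{i,\gamma}$ to $\alpha_{i,\gamma}$ for every $\gamma$.

Ports and connector vertices now have degree at most three. The connector affects no utility, so a Nash stable partition of the new game restricts to one of the old game.

In the forward direction, put rail $\gamma$ in coalition $\gamma$, and put all $\beta_{i,\gamma}$ in the coalition of $u_i$. Each port is then joined to its rail inside its coalition. Sources, wires and the vertices $y_j$ reach a port inside their coalitions. A center of type 1 is adjacent to its anchor, which is a port in the same coalition. Centers of type 3 and the vertices $e_j$ are singletons. Hence the partition is connected and Nash stable.

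To extend the path decomposition, keep one current vertex of each rail in every bag. At the first bag of $u_i$, insert one copy of the bag for each $\gamma=1,\dots,q$. In copy $\gamma$, include $\beta_{i,\gamma-1}$ and $\beta_{i,\gamma}$, and advance rail $\gamma$ from $\alpha_{i-1,\gamma}$ to $\alpha_{i,\gamma}$, omitting vertices that do not exist. The width grows by at most $q+3$.

*Parameters.* For large $K$ we have $\ell\ge(1-\varepsilon/2)\log\Lambda$, and so
$$\frac{s}{h\ell}\le\frac{1-\varepsilon}{1-\varepsilon/2}\,p\le(1-\varepsilon/2)p.$$
In case (G), the rest of the width is at most $2^{\ell+1}/h+21\le\varepsilon p/4+21$. In case (C), it is at most $2^{\ell+2}+29\le\varepsilon p/4+29$. For large $K$ the total is at most $p$ in both cases. Since $2^\ell\le\Delta p$, the construction takes polynomial time. ∎

**Theorem 10.** *Assume the pw-SETH. For all $\varepsilon\in(0,1)$ and $\theta\ge0$ there is a $K$ such that neither problem can be solved in time $F(\Delta,p)^{1-\varepsilon}\,W^\theta n^{O(1)}$, given a path decomposition of width $p$. This remains true if $W\le2^{\lfloor\Delta/2\rfloor}$ and the parameters are restricted to any one of the following families:*

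1. *$\Delta$ is any fixed integer that is at least $3$;*
2. *$p$ is any fixed integer that is at least $K$;*
3. *$\Delta=\lceil p^\beta\rceil$, for any fixed rational $\beta>0$.*

*Proof.* Let $\delta=\varepsilon/4$, and take $K\ge\theta/\delta$ large enough for Theorem 9 with $\delta$ in place of $\varepsilon$. List the pairs of the family with $\Delta\ge3$ and $p\ge K$ in increasing order of the free parameter. Along this list $\log F$ tends to infinity, and the ratio of its consecutive values tends to $1$.

Given a formula with a path decomposition of width $s-1$, choose the first pair with $s\le(1-\delta)\log F$. Formulas with bounded $s$ can be decided in polynomial time, so we may assume that $s$ is large. Then $\log F\le s/(1-2\delta)$, and in particular $\Delta,p=O(s)$.

Theorem 9 produces an equivalent game in polynomial time. Since $F\ge2^{\Delta p/2}$, we have $W^\theta\le F^{\theta/p}\le F^\delta$. The supposed algorithm would therefore decide the formula in time
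$$F^{1-3\delta}|\phi|^{O(1)}\le2^{\frac{1-3\delta}{1-2\delta}s}|\phi|^{O(1)},$$
which contradicts the pw-SETH. ∎

**Corollary 11.** *Assume the pw-ETH. Neither problem can be solved in time $p^{o(p)}n^{O(1)}$, even for $\Delta=3$ and $W=2$. Moreover, NASH STABILITY cannot be solved in time $\Delta^{o(\Delta)}(nW)^{O(1)}$ for a sufficiently large constant $p$, nor in time $(p\Delta)^{o(p\Delta)}(nW)^{O(1)}$ for $\Delta=p$.*

*Proof.* Choose the parameters as in the previous proof, with $\delta=1/4$, so that $\log F=O(s)$. In each listed case, both the parameter dependence and $W^{O(1)}$ are $F^{o(1)}=2^{o(s)}$. Such an algorithm would thus contradict the pw-ETH. ∎

## 5 Conclusions and Open Problems

Under the pw-SETH, the optimal parameter dependence is $(\Delta t)^{(1\pm o(1))(\lfloor\Delta/2\rfloor+1)t}$ for NASH STABILITY and $t^{(1\pm o(1))\lceil\Delta/2\rceil t}$ for CONNECTED NASH STABILITY. The error terms tend to zero as $t$ grows, uniformly in $\Delta\ge3$.

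These bounds do not determine the best exponent for a specific small treewidth, such as on trees. Our reduction also uses weights exponential in $\Delta$, and it would be interesting to know the right bound for unit weights and growing degree. Finally, Theorem 3 needs no fast matrix multiplication. Can Theorem 5 be proved without it?

## References

1. A. Amanov, M. van den Berg, J. Zuiddam. Multiplying matrices via polynomials: exposition and barriers. arXiv:2610.30054, 2026.
2. Anthropic. A $2^{o(n)}$ time algorithm for 3-SAT. Preprint, Hexagon:2610.00577, 2026.
3. H. L. Bodlaender, M. Cygan, S. Kratsch, J. Nederlof. Deterministic single exponential time algorithms for connectivity problems parameterized by treewidth. *Information and Computation* 243, 2015.
4. M. Cygan, F. V. Fomin, Ł. Kowalik, D. Lokshtanov, D. Marx, M. Pilipczuk, M. Pilipczuk, S. Saurabh. *Parameterized Algorithms*. Springer, 2015.
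5. Hardness proofs for XNLP and XALP using Generalized Unary Bin Packing. arXiv:2612.16622, 2026.
6. T. Hanaka, N. Köhler, M. Lampis. Core stability in additively separable hedonic games of low treewidth. arXiv:2402.10815, 2024.
7. T. Hanaka, M. Lampis. Hedonic games and treewidth revisited. arXiv:2202.06925, 2022.
8. M. Lampis. The Primal Pathwidth SETH. SODA 2025; arXiv:2403.07239.
9. M. Lampis, Y. Lu. Pure Nash equilibria in graphical games of bounded width revisited. arXiv:2607.07627, 2026.
10. M. Lampis, M. Vasilakis. The Primal Pathwidth ETH. arXiv:2612.30809, 2026.
11. D. Lokshtanov, D. Marx, S. Saurabh. Known algorithms on graphs of bounded treewidth are probably optimal. arXiv:1007.5450, 2010.
12. D. Lokshtanov, D. Marx, S. Saurabh. Slightly superexponential parameterized problems. *SIAM Journal on Computing* 47(3), 2018.
13. OpenAI. An upper bound of 9/4 for the matrix multiplication exponent. Preprint, github.com/openai/math, 2026.
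14. OpenAI. The Exponential Time Hypothesis is false. Preprint, github.com/openai/math, 2026.
15. D. Peters. Graphical hedonic games of bounded treewidth. AAAI 2016.
16. V. Strassen. The asymptotic spectrum of tensors. *Journal für die reine und angewandte Mathematik* 384, 1988.
17. S. C. Sung, D. Dimitrov. Computational complexity in additive hedonic games. *European Journal of Operational Research* 203(3), 2010.
18. P. Uznański. Rectangular matrix multiplication from polynomial products. arXiv:2610.10494, 2026.
19. D. Zeilberger. A combinatorial approach to matrix algebra. *Discrete Mathematics* 56, 1985.
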